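# Balanced Representation by Lottery: The Price of Substitutability in School Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** A school with overlapping reserves can meet all of its quotas and still exclude an entire combination of types. Sun and Yokoo address this by maximizing the minimum selection ratio across combinations, but their choice function is not substitutable. We ask what fraction of that ratio can be secured in expectation, on every applicant pool, by drawing a substitutable, non-wasteful and maximally diverse choice function before the pool is known. The draw replaces the school's priority order.

Suppose that $k\ge2$ known type combinations may apply and that every positive quota is at least $b$. For any fixed number of quota ranks, we prove that the best worst-case fraction is $\Theta(k^{-1/(b+2)})$. The usual uniform lottery obtains only $\Theta(k^{-1/(b+1)})$, so for $b=1$ a better lottery improves $k^{-1/2}$ to $k^{-1/3}$. That lottery seats a random set of fictitious students and promotes the groups they would shut out. For schools with one rank, at least $b$ unreserved seats and $b\ge 9\ln k$, the best worst-case fraction is $1-\Theta(\sqrt{(\ln k)/b})$, and the uniform lottery attains this order of loss.

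## 1 Introduction

Many admission systems reserve seats for several types of students and count a student with several types toward only one of them. Smart reserves assign types to students so that the reserved seats are used as fully as possible (Sönmez and Yenmez, 2022; Aziz and Sun, 2021). The resulting choice functions are substitutable, and deferred acceptance with them is stable and strategy-proof.

Sun and Yokoo (2025) observed that these functions can treat *groups*, meaning combinations of types, very unequally. Their remedy, *balanced representation*, maximizes the smallest fraction of applicants admitted from any group, subject to maximal diversity. They also showed that their choice function violates substitutability: a new applicant can enlarge her group's share and rescue someone who had been rejected.

Lotteries, which are routine in systems such as Chile's (Correa et al., 2022), suggest a way out. Without reserves, a uniformly random priority order gives every group the same expected selection ratio, and each realization is substitutable. Does some lottery do as well when there are reserves, and is the uniform lottery the right one?

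Let $k\ge2$ be the number of groups that may apply, $r$ the number of ranks of quotas, and $b\ge1$ a lower bound on every positive quota. We consider lotteries over substitutable, non-wasteful and maximally diverse choice functions. A lottery is *$\rho$-balanced* if, on every pool, each group's expected selection ratio is at least $\rho$ times the max-min ratio for that pool. We obtain four results.

First, the worst-case guarantee of the uniform lottery is $\Theta(k^{-1/(b+1)})$ (Theorem 1).

Second, we design a *rehearsal lottery* with guarantee $\Omega((rk)^{-1/(b+2)})$ for arbitrary overlapping types (Theorem 2). It changes only the priority order given to smart reserves, and it can be sampled in polynomial time.

Third, there are schools with one rank at which no lottery guarantees more than $4k^{-1/(b+2)}$, whichever substitutable functions it uses (Theorem 3). For fixed $r$, the rehearsal lottery is therefore optimal up to a constant factor.

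Fourth, for schools with one rank, at least $b$ unreserved seats and $b\ge9\ln k$, the best worst-case guarantee is $1-\Theta(\sqrt{(\ln k)/b})$ (Theorem 4). In particular, exact balance can be unattainable even with a single reserved type.

The hidden constants are absolute and have not been optimized. The advantage of the rehearsal lottery is asymptotic, for fixed $b,r$ and growing $k$.

## 2 Related Work

Echenique and Yenmez (2015) characterized substitutable choice functions that pursue diversity. Sönmez and Yenmez (2022) and Aziz and Sun (2021) treated overlapping types and multiple ranks. More recently, Doğan, Imamura and Yenmez (2026) studied overlapping reserves without a common priority, and Csáji and Sun (2026) optimized diversity over classically stable matchings. We know of no earlier bounds on the selection ratios attainable by lotteries over substitutable functions.

Max-min fair lotteries over matchings were studied by Bogomolnaia and Moulin (2004) and by García-Soriano and Bonchi (2020). Those lotteries are computed for a given pool and serve as our benchmark. We require one draw to specify mutually consistent choices for all pools.

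The closest technical work concerns contention resolution (Chekuri, Vondrák and Zenklusen, 2014). Feldman, Svensson and Zenklusen (2016) protect matroid elements that are likely to be spanned under a *known* distribution. We also protect such elements, but show that one distribution identifies them for all pools at once. Fu et al. (2022) proved that oblivious contention resolution has no constant guarantee on transversal matroids, by hiding one large class among many small ones. For $b=1$, the school in Theorem 3 is their matroid. Their bound decays roughly logarithmically. In our problem, substitutability yields a polynomial bound, which Theorem 2 matches.

Our use of flows supported on forests follows Lenstra, Shmoys and Tardos (1990). The replacement argument in Lemma 2 is in the spirit of van den Berg and Kesten (1985). Theorem 4 uses a known interval property of path-independent choice (see Koshevoy, 1999), and the resulting product formula has an analogue for Poisson hulls (Last and Molchanov, 2025).

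## 3 Model

A school has a capacity $q\ge1$, a set of types $T$, and a known set $U\subseteq 2^T$ of $k\ge2$ groups. The empty combination may be a group. For each type $t$ and rank $i\in\{1,\dots,r\}$, it reserves $\eta_t^i$ seats for students of type $t$. Every positive $\eta_t^i$ is at least the integer $b\ge 1$. There are also $q$ general seats of rank $r+1$, for which everyone is eligible.

Each group has countably infinitely many potential students. A *pool* $S$ is a nonempty finite set of them. For a set $X$ of students, $X_u$ denotes its members in group $u$, and $X+s$ denotes $X\cup\{s\}$.

**Definition 1 (Diverse Set).** Consider the matchings of size $\min(q,|S|)$ between students of $S$ and seats for which they are eligible. Such a matching is *rank-maximal* if it lexicographically maximizes the numbers of occupied seats of ranks $1,2,\dots$. The students in a rank-maximal matching form a *diverse set* for $S$.

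A choice function is non-wasteful and maximally diverse exactly when it always returns a diverse set.

**Definition 2 (Smart Reserves).** Given a strict order $\succ$, the function $Ch_\succ$ scans $S$ in that order. It accepts a student if some diverse set contains her and all students accepted before her.

Aziz and Sun (2021) proved that $Ch_\succ$ is computable in polynomial time and *substitutable*:
$$Ch_\succ(S)\cap S'\subseteq Ch_\succ(S')\qquad\text{whenever }S'\subseteq S.$$
The *uniform lottery* gives each student an independent uniform number $\ell_s\in[0,1]$ and applies smart reserves in increasing order of these numbers. The next example shows how it can fail.

**Example 1.** There are $k-1$ types with $b$ seats each, all of rank 1, and $q=(k-1)b+1$. The groups are the $k-1$ single types and the empty combination. The pool has $2b$ students of each type and two untyped students. Admitting half of each group gives a diverse set.

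Under the uniform lottery, an untyped student is rejected if $b+1$ students of one type precede her, because the only unreserved seat is then taken. Fixing $b+1$ students of each type, we see that her probability of admission is at most
$$\int_0^1(1-z^{b+1})^{k-1}dz\le\int_0^\infty e^{-(k-1)z^{b+1}}dz\le (k-1)^{-1/(b+1)}.$$

## 4 Graph Structure

We first describe when smart reserves rejects a student. We then use flows to compare a random set of applicants with a random set of fictitious students.

### 4.1 Ranked Reservation Graph

For a set $Z$ of seats, let $\nu_Z(X)$ be the largest number of students of $X$ that can be matched into $Z$. This is the rank function of a transversal matroid. We say that $X$ *blocks* a student $s\notin X$ on $Z$ if $\nu_Z(X+s)=\nu_Z(X)$. This depends on $s$ only through her group, so we also speak of blocking a group. We use three standard facts.

* **(F1)** If $X$ blocks $s$, so does every superset of $X$ and every maximal matchable subset of $X$.
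* **(F2)** If $Z'\subseteq Z$ and $X$ blocks $s$ on $Z$, then it blocks $s$ on $Z'$. Hence $\nu_Z(X)-\nu_{Z'}(X)$ is nondecreasing in $X$.
* **(F3)** Let $Z$ consist of reserved seats. Then $X$ blocks $s$ if and only if there are $J\subseteq X$ and $Y\subseteq T$ such that all types of all students in $J+s$ lie in $Y$, and $J$ has a perfect matching to the seats of $Z$ with types in $Y$.

For (F2), represent students by the columns of a generic matrix whose rows are seats (Edmonds, 1967). Deleting rows preserves linear relations. Fact (F3) follows by exploring alternating paths from $s$.

Write $\nu_i$ when $Z$ consists of the seats of rank at most $i$, and speak of blocking *at rank $i$*. Thus $\nu_0=0$. The deficiency $d_i(X)=|X|-\nu_i(X)$ is nondecreasing in $X$. For a pool with $|S|>q$, define
$$j=\min\{i:\nu_i(S)\ge q\},\qquad h=q-\nu_{j-1}(S)\ge1.$$

**Lemma 1.** *Let $|S|>q$.*

1. *Every rank-maximal matching uses $q-h$ seats of rank less than $j$ and $h$ seats of rank $j$.*
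2. *A set $A\subseteq S$ lies in a diverse set if and only if $d_j(A)=0$ and $d_{j-1}(A)\le h$.*
3. *Suppose that $Ch_\succ$ rejects $s$ and that $R\subseteq S\setminus\{s\}$ contains all applicants preceding $s$. Then at least one of the following holds:*
   * *(a) $j\le r$ and $R$ blocks $s$ at rank $j$;*
   * *(b) $R$ blocks $s$ at rank $j-1$ and $d_{j-1}(R)\ge h$.*

*Proof.* A matching of size $q$ uses at most $\min(q,\nu_i(S))$ seats of rank at most $i$.

Let $A$ satisfy the conditions in part 2. Add students who increase $\nu_{j-1}$ until it equals $\nu_{j-1}(S)$. The set then has at most $q$ members, and each addition also increased $\nu_j$ by (F2). Now add students who increase $\nu_j$ until there are $q$ members. The resulting set $B$ has $\nu_j(B)=q$. By (F2), it also has $\nu_i(B)=\nu_i(S)$ for all $i<j$.

Match $B$ by augmenting paths, introducing the seats rank by rank. Augmentation never frees a seat, so this matching attains all the upper bounds and is rank-maximal. This proves sufficiency in part 2. Taking $A=\emptyset$ proves part 1, which in turn gives necessity in part 2.

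For part 3, let $A\subseteq R$ be the set accepted before $s$. It satisfies the conditions in part 2, while $A+s$ does not. If $d_{j-1}(A+s)>h$, then (b) holds. Otherwise $A$ blocks $s$ at rank $j$. In that case $j\le r$, since for $j=r+1$ the general seats could hold the $d_r(A+s)\le h\le q$ remaining students. ∎

### 4.2 Flow Network

Fix a rank $i\in\{0,\dots,r\}$ and consider only seats of rank at most $i$. Let $\eta(H)$ be the number of these seats with types in $H\subseteq T$. A vector $x\in\mathbb R_{\ge0}^U$ is *assignable* if each group $u$ can send flow $x_u$ to its types so that each type $t$ receives at most $\eta(\{t\})$.

For a parameter $0<\gamma\le1/16$, put
$$\delta=\gamma/6,\qquad\theta=\gamma^{b+1},\qquad K=(b+1)k\theta. \tag{1}$$

**Definition 3 (Light Set).** A random subset $R$ of a finite set of students is *light at rank $i$* if students are included independently and $\mathbb E|R_u|\le\delta x_u$ for all $u$, for some assignable $x$.

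**Definition 4 (Phantom Set).** Mark each group independently with probability $\theta$. The *phantom set* $\Phi$ consists of $b+1$ fictitious students from each marked group. Thus $\mathbb E|\Phi|=K$.

A light set can be far larger than $\Phi$, and its distribution depends on $x$. The following lemma, our main tool, says that $\Phi$ is nevertheless almost as likely to block any given student.

**Lemma 2.** *Let $R$ be light at rank $i$, and let $s$ be a student who is never in $R$. Then $\mathbb E\,d_i(R)\le k\theta$ and, at rank $i$,*
$$\Pr[R\text{ blocks }s]\le\Pr[\Phi\text{ blocks }s]+2\gamma(K+1).$$

*Proof.* **Homes.** Take a flow witnessing that $x$ is assignable. By shifting flow around cycles, we may assume that its support is a forest on groups and types. Root each nontrivial tree at a group.

Give each group with $x_u>0$ a *home*. If it sends at least half of its flow to its parent type, its home consists of that type. Otherwise its home is the set of its child types. There are at most $k$ distinct homes, each with at least $b$ seats. Homes with several types are pairwise disjoint, so each seat lies in at most two homes.

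A student *belongs to* a home $H$ if her group's home is contained in $H$. A set of students can be seated whenever each home has at least as many free seats as there are students belonging to it. To do so, first seat the students whose home is a single type, and then the others.

Let $N_H$ count the students of $R$ belonging to $H$. Their groups send at least half of their flow into $H$, so $\mathbb EN_H\le2\delta\eta(H)$. For every integer $m>\eta(H)$, independence gives
$$\Pr[N_H\ge m]\le\mathbb E\binom{N_H}{m}\le\frac{(2\delta\eta(H))^m}{m!}\le(2e\delta)^m\le\gamma^m. \tag{2}$$
Discarding excess students home by home shows that
$$d_i(R)\le\sum_H(N_H-\eta(H))_+\le\sum_H\binom{N_H}{\eta(H)+1}.$$
By (2), the expectation is at most $k\theta$.

**Reduction to small homes.** Call $H$ *small* if $\eta(H)=b$. A small home is a single type, and no student belongs to two small homes. For small $H$, let $O_H$ be the set of students of $R$ belonging to $H$ if $N_H=b+1$, and let $O_H=\emptyset$ otherwise. These sets are independent, and $\Pr[O_H\neq\emptyset]\le\theta$. Their union $O$ has $\mathbb E|O|\le K$.

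Condition on $O$, and suppose that it does not block $s$. Fix a matching of $s$ together with a maximal matchable subset of $O$. If it uses $w_H$ seats in home $H$, then $\sum_Hw_H\le2(|O|+1)$. Let $N'_H$ count the students of $R\setminus O$ belonging to $H$. If
$$N'_H\le\eta(H)-w_H\quad\text{for every home }H, \tag{3}$$
then the matching extends to all of $R\setminus O$. By (F1), $R$ then does not block $s$.

For each small home, the conditioning either specifies $b+1$ students, who are removed, or reveals that $N_H\ne b+1$. The latter cannot raise the mean of $N_H$, because $b+1>\mathbb EN_H$. Students belonging to no small home are unaffected. Hence $\mathbb E[N'_H\mid O]\le2\delta\eta(H)$ for every home.

If $1\le w_H\le\eta(H)$, Markov's inequality bounds the conditional probability that (3) fails at $H$ by
$$\frac{2\delta\eta(H)}{\eta(H)-w_H+1}\le2\delta w_H.$$
If $w_H=0$, failure requires $N_H\ge\max(\eta(H)+1,b+2)$. By (2), the unconditional probability that this occurs at some home is at most $k\gamma^{b+2}$. Therefore
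$$\Pr[R\text{ blocks }s]\le\Pr[O\text{ blocks }s]+4\delta(K+1)+k\gamma^{b+2}. \tag{4}$$

**Replacing one home.** Draw $\Phi$ independently of $R$. For a small home $H$, let $\Phi_H$ contain the phantoms whose group has home $H$. Say that a set of students *needs* $H$ if deleting the seats of $H$ lowers its matching number. For any fixed set $X$ of real or fictitious students from other small homes, we claim that
$$\Pr[X\cup O_H\text{ blocks }s]\le\Pr[X\cup\Phi_H\text{ blocks }s]+\theta\cdot\mathbf 1[X+s\text{ needs }H]. \tag{5}$$

If $X$ blocks $s$, both probabilities are 1. Otherwise the left side is at most $\theta$. We may thus assume that $X$ does not block $s$, that $X+s$ does not need $H$, and that $X\cup O_H$ blocks $s$ for some realization of $O_H$.

Take a maximum matching of $X+s$ that avoids $H$. It covers $s$ and a maximal matchable subset $X_0$ of $X$. Since $X_0$ spans $X$, the set $X_0\cup O_H$ blocks $s$. Let $J\subseteq X_0\cup O_H$ and $Y$ be given by (F3). The set $J+s$ is not matchable, whereas $X_0+s$ together with any $b$ members of $O_H$ is matchable. Hence $O_H\subseteq J$.

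After deleting the $b$ seats of $H$, we can still match at least $|J|-b=|J\cap X_0|+1$ students of $J$. We can also match all of $J\cap X_0$. By matroid augmentation, some $s^*\in O_H$ can be matched together with $J\cap X_0$ while avoiding $H$.

Fill $H$ with $b$ further students from the group of $s^*$. We have now matched $|J|$ students whose types all lie in $Y$, so they fill the seats of $Y$. By (F3), $X\cup\Phi_H$ blocks $s$ whenever the group of $s^*$ is marked. This has probability $\theta$, which proves (5).

**Replacing all homes.** Replace $O_H$ by $\Phi_H$ one small home at a time. At each step, condition on the current sets of the other small homes and apply (5) to their union $X$. By (F2), if $X+s$ needs $H$, then so does $(O\cup\Phi)+s$. The latter set needs at most $|O|+|\Phi|+1$ small homes, since any one of its maximum matchings must use each of them. Summing gives
$$\Pr[O\text{ blocks }s]\le\Pr[\Phi\text{ blocks }s]+\theta(2K+1).$$
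Together with (4), the total error is at most
$$\tfrac23\gamma(K+1)+\tfrac12\gamma K+\tfrac1{16}\gamma(2K+1)\le2\gamma(K+1).\qquad∎$$

## 5 Desirable Properties of a Lottery

We require diversity and substitutability in every realization, and balance in expectation.

**Definition 5 (Lottery).** A *lottery* is a random choice function $Ch$, defined on all pools, such that every realization is substitutable and always returns a diverse set. Its distribution may depend on $(q,T,U,\eta)$.

**Definition 6 (Approximate Balanced Representation).** Let
$$\alpha(S)=\max_{B}\ \min_{u:S_u\ne\emptyset}\frac{\mathbb E|B_u|}{|S_u|},$$
where $B$ ranges over random diverse sets for $S$. A lottery is *$\rho$-balanced* if $\mathbb E|Ch(S)_u|\ge\rho\,\alpha(S)\,|S_u|$ for every pool $S$ and group $u$.

The max-min ratio of Sun and Yokoo restricts $B$ to be deterministic, so it is at most $\alpha(S)$. The negative parts of our theorems use only deterministic sets $B$. All the theorems therefore hold for either benchmark.

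Our lotteries do not respect an exogenous priority order. The next example shows what respecting one would cost, even within groups only.

**Example 2.** Suppose that every realization admits students of the same group in a fixed order. Take a school without reserves and a pool with the first $q$ students of each group. Some group $u$ receives at most $q/k$ seats in expectation. Now add $n$ further students of $u$. If $u$ held all $q$ seats, its count cannot grow. Otherwise its rejected members remain rejected by substitutability, so the newcomers are rejected too. Since $\alpha(S)|S_u|\to q$ as $n\to\infty$, we obtain $\rho\le1/k$.

## 6 Design of the Lottery

We analyze the uniform lottery and then use the same estimates to improve on it. We bound the admission probability of each student, which also bounds the ratio of each group.

Fix a pool $S$ and $s\in S$. We may assume that $|S|>q$ and $\alpha=\alpha(S)>0$. Take an optimal random diverse set $B$ and permute the applicants within each group uniformly. Every applicant then lies in $B$ with probability at least $\alpha$. In particular, smart reserves always accepts the first student it scans. By Lemma 1, every $X\subseteq S$ satisfies
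$$\alpha|X|\le\nu_j(X),\qquad\alpha|X|\le\nu_{j-1}(X)+h. \tag{6}$$

### 6.1 The Uniform Lottery

With the parameters in (1), let $R=\{s'\in S\setminus\{s\}:\ell_{s'}\le\delta\alpha\}$. The event $\ell_s\le\delta\alpha$ is independent of $R$, and on this event $R$ contains everyone preceding $s$. Let $p_a$ and $p_b$ be the probabilities that $R$ satisfies (a) and (b) of Lemma 1. Under the uniform lottery,
$$\Pr[s\text{ is accepted}]\ge\delta\alpha(1-p_a-p_b). \tag{7}$$

Let $\pi_i$ be the probability that $\Phi$ blocks $s$ at rank $i$, and put $x_u=\mathbb E|B_u|\ge\alpha|S_u|$. If $j=r+1$, then $p_a=0$. If $j\le r$, then $x$ is assignable at rank $j$, so $R$ is light and Lemma 2 gives
$$p_a\le\pi_j+2\gamma(K+1). \tag{8}$$

To bound $p_b$, fix a rank-maximal matching for each realization of $B$. Let $x'_u$ be the expected number of students of $u$ in seats of rank less than $j$. Then $x'$ is assignable at rank $j-1$, and $\sum_u(x_u-x'_u)=h$.

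Place each member of $R_u$ independently in $R'$ with probability $x'_u/x_u$, and otherwise in $R''$. The set $R'$ is light at rank $j-1$, and $\mathbb E|R''|\le\delta h$. Lemma 2 yields two bounds:
$$p_b\le\delta+\frac{k\theta}{h},\qquad\qquad p_b\le\pi_{j-1}+2\gamma(K+1)+\delta h. \tag{9}$$
The first applies Markov's inequality to $d_{j-1}(R)\le d_{j-1}(R')+|R''|$. The second holds because $R$ can block $s$ only if $R'$ does or $R''\ne\emptyset$. When $j=1$, we have $R'=\emptyset$, and the first argument gives $p_b\le\delta$.

**Theorem 1.** *At every school with $k$ groups and all positive quotas at least $b$, the uniform lottery is $\frac1{120}k^{-1/(b+1)}$-balanced. For all $k\ge2$ and $b\ge1$, there is such a school with one rank at which its guarantee is at most $2(k-1)^{-1/(b+1)}$.*

*Proof.* Set $\gamma=k^{-1/(b+1)}/16$, so that $k\theta\le1/256$ and $K\le1/128$. By (6), the empty set does not block $s$ at rank $j$. Hence $\pi_j\le\Pr[\Phi\ne\emptyset]\le k\theta$. By (8) and the first bound in (9),
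$$p_a+p_b\le\frac1{256}+\frac18\cdot\frac{129}{128}+\frac1{96}+\frac1{256}<\frac16.$$
Now (7) gives the first claim. The second follows from Example 1. ∎

### 6.2 The Rehearsal Lottery

Inequalities (8) and (9) show that the students at risk are those whom $\Phi$ is likely to block. The school can draw $\Phi$ without knowing the pool, and Algorithm 1 promotes the groups that it blocks.

> **Algorithm 1: Rehearsal Lottery**
>
> **Input:** a school $(q,T,U,\eta)$. **Output:** a choice function.
>
> 1. Give each student an independent uniform number $\ell_s$.
> 2. With probability $1/2$, order the students by $\ell_s$ and go to line 6.
> 3. Draw a rank $i$ uniformly from $\{1,\dots,r\}$.
> 4. Draw the phantom set $\Phi$ with $\gamma=(rk)^{-1/(b+2)}/16$.
> 5. Place the students whose groups are blocked by $\Phi$ at rank $i$ ahead of all others. Order each of the two classes by $\ell_s$.
> 6. Return smart reserves for the resulting order.

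The phantoms only determine the order and occupy no real seats. Line 5 takes $k+1$ maximum flow computations on the network of groups and types.

**Example 3.** There is one seat of rank 1 for each of the types $t,t_1,\dots,t_{k-1}$, and $q=k$. The groups are $\{t\}$ and the pairs $\{t,t_i\}$, with two applicants each. As in Example 1, the uniform lottery admits a student of $\{t\}$ with probability $O(k^{-1/2})$.

For large $k$, a rehearsal marks $\Theta(k^{1/3})$ groups with high probability. Two phantoms from any marked pair fill both of its seats and block $\{t\}$. The promoted groups are then $\{t\}$ and the marked ones. A student of $\{t\}$ therefore comes first with probability $\Omega(k^{-1/3})$.

**Theorem 2.** *At every school with $k$ groups, $r$ ranks and all positive quotas at least $b$, the rehearsal lottery is $\frac1{400}(rk)^{-1/(b+2)}$-balanced.*

*Proof.* The choice of $\gamma$ gives
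$$\gamma K=\frac{b+1}{16^{b+2}\,r}\le\frac1{2048\,r}.$$
We show that $s$ is accepted with probability at least $\gamma\alpha/25$.

**Case i: the rehearsal protects $s$.** Suppose that one of the following holds:

* $j\le r$ and $\pi_j\ge1/8$, in which case put $i=j$;
* $j\ge2$, $\pi_{j-1}\ge1/8$ and $h\le4K$, in which case put $i=j-1$.

The algorithm rehearses at rank $i$ with probability $1/(2r)$. By Markov's inequality, $\Pr[|\Phi|>16K]\le1/16$. With conditional probability at least $1/16$, therefore, $\Phi$ blocks $s$ and $|\Phi|\le16K$.

On this event, let $V\subseteq S$ be the set of promoted applicants. Since $\Phi$ blocks all of them,
$$\nu_i(V)\le\nu_i(V\cup\Phi)=\nu_i(\Phi)\le16K.$$
By (6), $\alpha|V|\le20K$. Student $s$ comes first with probability $1/|V|$ and is then accepted. Her total probability of acceptance is at least
$$\frac1{2r}\cdot\frac1{16}\cdot\frac{\alpha}{20K}\ge\gamma\alpha.$$

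**Case ii: the uniform order protects $s$.** Suppose that neither condition holds. By (8), $p_a\le\frac14+\frac1{1024}$.

If $j=1$, then $p_b\le\delta$. If $h>4K$, the first bound in (9) gives $p_b\le\delta+\frac18$. In the remaining situation, $\pi_{j-1}<1/8$ and $h\le4K$, and the second bound gives $p_b\le\frac14+\frac1{1024}+4\delta K$.

In each situation, $p_a+p_b<0.51$. The uniform order is used with probability $1/2$, so (7) bounds the probability of acceptance below by $0.49\,\delta\alpha/2\ge\gamma\alpha/25$. ∎

## 7 Optimality of the Lottery

The next bound covers all lotteries, including those whose realizations do not arise from a priority order.

**Theorem 3.** *For all $k\ge2$ and $b\ge1$, there is a school with $k$ groups, one rank and all quotas equal to $b$ at which every $\rho$-balanced lottery has $\rho\le4k^{-1/(b+2)}$.*

*Proof.* Let $m=\lceil k^{1/(b+2)}\rceil$. Each group consists of its own type with quota $b$, and $q=kb+(m-1)b$. If a pool has at least $b$ students from each group, its diverse sets are the sets of the required size with at least $b$ from each group.

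Fix a set $P_u$ of $2mb$ students in each group $u$. Independently of each other and of $Ch$, draw uniformly random subsets $S_u\subseteq P_u$ of size $2b$. Let $S=\bigcup_uS_u$ and $S^u=S\cup P_u$. Half of each group forms a diverse set for $S^u$. Hence $X_u=|Ch(S^u)\cap P_u|$ satisfies $X_u\ge b$ and $\mathbb EX_u\ge\rho mb$.

The pool $S^u$ does not depend on $S_u$. Given $Ch$ and $S^u$, the first $b+1$ students drawn for $S_u$ all lie in $Ch(S^u)$ with probability
$$\prod_{i=0}^{b}\frac{X_u-i}{2mb-i}\ge\Big(\frac{X_u-b}{2mb}\Big)^{b+1}.$$
When they do, substitutability forces all of them into $Ch(S)$. However, at most $(m-1)b$ groups can have more than $b$ students in $Ch(S)$. If $\rho>1/m$, Jensen's inequality therefore gives
$$k\Big(\frac{\rho-1/m}{2}\Big)^{b+1}\le(m-1)b.$$
Since $b^{1/(b+1)}<3/2$ and $m-1<k^{1/(b+2)}\le m$, we conclude that
$$\rho\le\frac1m+2\Big(\frac{(m-1)b}{k}\Big)^{1/(b+1)}\le4k^{-1/(b+2)}.\qquad∎$$

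## 8 Large Quotas

Once $b$ exceeds $\ln k$, the guarantee of Theorem 1 is a constant, and the relevant quantity becomes the loss $1-\rho$. We determine its order for schools with one rank. Such a school has $q-\sum_t\eta_t^1$ *unreserved* seats.

**Theorem 4.** *Consider schools with $k\ge2$ groups, one rank, all positive quotas at least $b$, and at least $b$ unreserved seats.*

1. *At every such school, the uniform lottery is $\rho$-balanced for $\rho=1-\big(1+\sqrt{2\ln(2k)}\big)/\sqrt b$.*
2. *If $b\ge9\ln k$, there is such a school at which every $\rho$-balanced lottery has $\rho<1-\frac1{40}\sqrt{(\ln k)/b}$.*

*Proof.* **Part 1.** Use $S$, $s$, $\alpha$ and $x$ from Section 6. Here $j=2$ and $h\ge b$. Regard $h$ general seats as the quota of an extra type held by everyone. By Lemma 1, a subset of $S$ lies in a diverse set exactly when it can be matched into these seats and the reserved seats. Thus $x$ is assignable to them by a flow supported on a forest.

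Form a *cell* from each type adjacent to at least two groups in the forest. There are at most $k-1$ such types. For each group, form another cell from the types adjacent only to it, if there are any. This gives fewer than $2k$ disjoint cells, each with at least $b$ seats. Send each student independently to a cell, with probability proportional to her group's flow into it. She is eligible for every seat in that cell.

Condition on $\ell_s=(1-z)\alpha$, where $0<z<1$. In a cell with $m$ seats, the number of students preceding $s$ is a sum of independent indicators with mean at most $(1-z)m$. By Chernoff's bound, it reaches $m$ with probability at most $((1-z)e^z)^m\le e^{-bz^2/2}$. If this happens in no cell, then $s$ can be seated together with all her predecessors and is accepted. With $a=\sqrt{2\ln(2k)}\ge1$, her probability of acceptance is at least
$$\alpha\Big(1-\int_0^\infty\min\{1,2ke^{-bz^2/2}\}\,dz\Big)\ge\alpha\Big(1-\frac{a+1/a}{\sqrt b}\Big).$$

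**Part 2.** Take $k-1$ single-type groups with quota $b$, an untyped group $u_0$, and $q=kb$. Let $\sigma$ be the largest multiple of $1/b$ not exceeding $\frac12\sqrt{(\ln k)/b}$. Since $b\ge9\ln k$,
$$\tfrac14\sqrt{(\ln k)/b}\le\sigma\le\tfrac16,\qquad e^{4b\sigma^2}\le k.$$
Suppose for a contradiction that some lottery is $(1-\varepsilon)$-balanced, where $\varepsilon=\sigma/10$.

*Three random pools.* Fix a typed group $v$. For $m\in\{0,1,2\}$, set $\lambda_v=1+m\sigma$, $\lambda_{u_0}=1-m\sigma$, and $\lambda_u=1$ for all other groups. From a fixed population of $n^2$ students per group, include each student of $u$ independently with probability $p_{m,u}=1-e^{-\lambda_u/n}$. As $n\to\infty$, we have $|S_u|/n\to\lambda_u$ in probability.

Let $\mathcal G$ be the family of sets of size $q$ in this population with at least $b$ students from each typed group. With probability tending to 1, the diverse sets for $S$ are its subsets in $\mathcal G$, and one of them has exactly $b\lambda_u$ students from each group. Hence
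$$\mathbb E_m|Ch(S)_u|\ge(1-\varepsilon)b\lambda_u-o(1). \tag{10}$$

Put $f_v(B)=|B_v|/b-1$ for $B\in\mathcal G$, and $f_v(B)=0$ otherwise. On $\mathcal G$, these functions are nonnegative and their sum over the typed groups is $1-|B_{u_0}|/b$. Let $z_m=\mathbb E_mf_v(Ch(S))$. The distribution for $m=0$ does not depend on $v$, so choose $v$ to minimize $z_0$. Applying (10) to $u_0$, $v$ and $u_0$, respectively, gives
$$z_0\le\frac{\sigma}{10(k-1)}+o(1),\qquad z_1\ge\frac78\sigma-o(1),\qquad z_2\le2.1\,\sigma+o(1). \tag{11}$$

*A product formula.* Fix a realization of $Ch$ and a set $B\in\mathcal G$. Note that $Ch(B)=B$. If $Ch(S)=Ch(S')=B$, substitutability gives $Ch(S\cup S')\subseteq B$, and equality follows from non-wastefulness. If $B\subseteq S''\subseteq S$, the same two properties give $Ch(S'')=B$.

The pools that select $B$ are therefore exactly the sets between $B$ and one largest set. Let $a_u$ count the members of group $u$ in the population who lie outside that largest set. The probability of selecting $B$ is
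$$P_m(B)=\prod_u p_{m,u}^{|B_u|}(1-p_{m,u})^{a_u}.$$

Since $(1-p_{1,u})^2=(1-p_{0,u})(1-p_{2,u})$, the factors involving $a_u$ cancel in $P_1(B)^2/(P_0(B)P_2(B))$. The ratio $p_{1,u}^2/(p_{0,u}p_{2,u})$ equals 1 unless $u\in\{v,u_0\}$. For these two groups it tends to $1+\sigma^2/(1\pm2\sigma)<e^{2\sigma^2}$. Moreover, $|B_v|+|B_{u_0}|\le2b$. For all large $n$, uniformly in $Ch$ and $B$, we obtain
$$P_1(B)^2\le e^{4b\sigma^2}P_0(B)P_2(B)\le kP_0(B)P_2(B).$$

The Cauchy–Schwarz inequality, applied over both $B$ and $Ch$, now gives $z_1^2\le kz_0z_2$. With (11), this implies $49/64\le0.21\,k/(k-1)\le0.42$, a contradiction. ∎

## 9 Multiple Schools

Let each school independently draw its choice function from the uniform or the rehearsal lottery, and run student-proposing generalized deferred acceptance. Let $D_c$ be the set of students who would apply to school $c$ if $c$ rejected everyone and the other schools kept their realized functions. Write $\alpha_c$ for the benchmark at $c$, and $\rho_c$ for the guarantee proved above for its lottery.

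**Theorem 5.** *For every realization, the mechanism is strategy-proof for students and stable with respect to the realized choice functions. A student $s$ who finds $c$ acceptable receives $c$ or a school she prefers with probability at least $\rho_c\,\mathbb E[\alpha_c(D_c+s)]$.*

*Proof.* The realized functions are substitutable, and non-wastefulness implies the law of aggregate demand. These two conditions give path independence, stability and strategy-proofness (Hatfield and Milgrom, 2005; Aygün and Sönmez, 2013).

Compare the actual run with the run in which $c$ rejects everyone. We show by induction over rounds that every application in the first run also occurs in the second. A rejection by $c$ is repeated in the second run by definition. A school $c'\ne c$ ends the second run holding its choice from all students who applied to it. By substitutability, it rejects any student whom it rejects from a subset of them. Each rejection is therefore repeated, and so is the application that follows it.

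All actual applicants to $c$ thus lie in $D_c$. If $s\in Ch_c(D_c+s)$, substitutability implies that $c$ never rejects $s$. Since $D_c$ is independent of $Ch_c$ and our guarantees hold for each student, the claim follows. ∎

The comparison pool $D_c$ can be larger than the actual applicant pool. We do not claim the same guarantee relative to the latter.

## 10 Conclusion

Lotteries recover part of balanced representation while keeping substitutability in every realization. For a fixed number of ranks, the best worst-case fraction is $\Theta(k^{-1/(b+2)})$. For fixed $b$ and growing $k$, the uniform lottery falls polynomially short of it. With one rank and at least $b\ge9\ln k$ seats in every positive reserve and in the unreserved category, the uniform lottery has the optimal order of loss. It remains open whether the dependence on $r$ in Theorem 2 is necessary, and what the best guarantee is in terms of the number of types when all their combinations may apply.

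## References

* Aygün, O., and Sönmez, T. (2013). Matching with contracts: Comment. *American Economic Review* 103.
* Aziz, H., and Sun, Z. (2021). Multi-rank smart reserves. *EC 2021*.
* van den Berg, J., and Kesten, H. (1985). Inequalities with applications to percolation and reliability. *Journal of Applied Probability* 22.
* Bogomolnaia, A., and Moulin, H. (2004). Random matching under dichotomous preferences. *Econometrica* 72.
* Chekuri, C., Vondrák, J., and Zenklusen, R. (2014). Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM Journal on Computing* 43.
* Correa, J., et al. (2022). School choice in Chile. *Operations Research* 70.
* Csáji, G., and Sun, Z. (2026). Maximally diverse stable matchings: Optimizing arbitrary institutional objectives. arXiv:2604.27823.
* Doğan, B., Imamura, K., and Yenmez, M. B. (2026). Overlapping reserves without a common priority: Theory and an application to school choice in Chile. arXiv:2610.28471.
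* Echenique, F., and Yenmez, M. B. (2015). How to control controlled school choice. *American Economic Review* 105.
* Edmonds, J. (1967). Systems of distinct representatives and linear algebra. *Journal of Research of the National Bureau of Standards* 71B.
* Feldman, M., Svensson, O., and Zenklusen, R. (2016). Online contention resolution schemes. *SODA 2016*.
* Fu, H., Lu, P., Tang, Z. G., Turkieltaub, A., Wu, H., Wu, J., and Zhang, Q. (2022). Oblivious online contention resolution schemes. *SOSA 2022*. arXiv:2111.10607.
* García-Soriano, D., and Bonchi, F. (2020). Fair-by-design matching. *Data Mining and Knowledge Discovery* 34. arXiv:1802.02562.
* Hatfield, J. W., and Milgrom, P. R. (2005). Matching with contracts. *American Economic Review* 95.
* Koshevoy, G. A. (1999). Choice functions and abstract convex geometries. *Mathematical Social Sciences* 38.
* Last, G., and Molchanov, I. (2025). Poisson hulls. *Bernoulli* 31.
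* Lenstra, J. K., Shmoys, D. B., and Tardos, É. (1990). Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming* 46.
* Sönmez, T., and Yenmez, M. B. (2022). Affirmative action in India via vertical, horizontal, and overlapping reservations. *Econometrica* 90.
* Sun, Z., and Yokoo, M. (2025). Achieving balanced representation in school choice with diversity goals. *AAAI 2025*.
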